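\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\U}{\mathbb{U}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ou}{\overline{u}}
\newcommand{\ox}{\overline{x}}
\newcommand{\Leb}{\operatorname{Leb}}

\title{\LARGE \bf On the maximal domain of attraction of finite--control--set MPC\\ for contracting systems with typical constraint bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Limit cycle tracking gives finite--control--set model predictive control (FCS--MPC) a predictable steady state. Under state constraints, however, the available guarantees assume feasibility or cover only the states that reach a terminal set within the horizon. We consider systems that contract in a common norm, including Schur stable linear systems, with a Lipschitz constraint $g(x)\le b$ and a bounded set of initial states. For every $b$ outside a set of Hausdorff dimension zero, we prove that a sufficiently long horizon gives recursive feasibility and convergence to the prescribed limit cycle from every initial state from which any admissible input achieves convergence. No terminal set or terminal cost is needed, and one horizon serves all limit cycles with a given positive constraint margin, whatever their period. The bounds $b$ that require a horizon longer than $N$ have measure at most $N^{-\kappa+o(1)}$. The exponent $\kappa$ is explicit, and it is optimal when nonconvex constraints are allowed.
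\end{abstract}

\section{INTRODUCTION}

A switched power converter has finitely many switch configurations, and FCS--MPC chooses among them directly. A set point can then be held only approximately, so stability was first studied in the sense of ultimate boundedness \cite{AQ}. A more precise objective is convergence to a designed limit cycle. Switching laws that achieve this were obtained in \cite{EDD,SASJ}.

Xu, Damsma and Lazar brought this objective to FCS--MPC. For a linear system with Schur stable matrix $A$, their result \cite[Theorem III.1]{XDL} gives convergence to the specified cycle if the terminal weight satisfies $A^\top PA-P+Q\prec0$ and the online problem is always feasible. The proof also assumes that appending the reference input to a prediction respects the state constraints. In \cite[Theorem 9]{XL}, which is the closest earlier result, Xu and Lazar obtain recursive feasibility and stability for switched affine systems from periodic terminal sets and costs. Their guarantee covers the states that can reach the terminal set in $N$ steps. It does not say whether any finite $N$ covers all states that can be steered to the cycle.

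The same difficulty occurs with continuous inputs. Long horizons can replace terminal conditions \cite{GMTT}. For constrained linear systems, any compact subset of the interior of the viability kernel is then covered, while the boundary requires control of the growth of the value function \cite{BGW}. The recent scheme in \cite{PSFL} covers, for large enough weights, states that reach a given neighborhood within the control horizon. For finitely many contracting modes, results valid for typical parameters are known for the dynamics under a given switching law \cite{Gai,GP}. They do not address constrained reachability.

In this paper we show that, for contracting systems, the tracking controller of \cite{XDL} typically attains the largest possible domain of attraction within any given bounded set. The feasibility assumption and the matrix inequality of \cite{XDL} are removed, and the terminal sets of \cite{XL} are not needed. In return, the cycle must satisfy the constraint $g(x)\le b$ strictly, the horizon must be long enough, and $b$ must avoid a set of dimension zero. The horizon depends on the cycle only through its constraint margin. For $|\U|$ input values and contraction rate $\lambda$, the bounds $b$ that need a horizon above $N$ have measure at most $N^{-\kappa(d)+o(1)}$, where
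\begin{equation}\label{eq:kappa}
d=\frac{\ln|\U|}{\ln(1/\lambda)},\qquad
\kappa(d)=\begin{cases}1/d,& d\le1,\\ e^{1-d},& d\ge1.\end{cases}
\end{equation}
This is Theorem~\ref{thm:main}. Section~\ref{sec:app} shows that exceptional bounds occur even for a half--plane constraint, and that $\kappa(d)$ cannot be increased within the class of Lipschitz constraints.

\section{PRELIMINARIES}

We write $\Leb$ for outer Lebesgue measure on $\R$, $\ln_+t=\max\{0,\ln t\}$ and $|z|_Q^2=z^\top Qz$. A word is a finite sequence of inputs, which are its letters. Consider the system
\begin{equation}\label{eq:sys}
x(k+1)=f(x(k),u(k)),\qquad u(k)\in\U,
\end{equation}
where $x(k)\in\R^{n_x}$ and $\U\subset\R^{n_u}$ is finite, $|\U|\ge2$. We assume throughout that, for some norm and some $\lambda\in(0,1)$,
\begin{equation}\label{eq:contr}
\|f(x,u)-f(y,u)\|\le\lambda\|x-y\|\quad\text{for all }x,y,u.
\end{equation}
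This holds for $f(x,u)=Ax+Bu$ whenever $A$ is Schur stable, and for switched affine systems whose state matrices have a common quadratic Lyapunov function.

Fix a nonempty compact set $\K$ with $f(\K,\U)\subseteq\K$. Every sufficiently large closed ball about the origin qualifies, so $\K$ may contain any given bounded set. Let $\Delta>0$ bound the diameter of $\K$, and put
\[
a=\ln(1/\lambda),\qquad \delta_j=\Delta\lambda^j .
\]
Two states obtained from points of $\K$ by the same word of length $j$ are at distance at most $\delta_j$.

The state constraint is $g(x)\le b$, where $g$ is Lipschitz and scaled to be $1$--Lipschitz. A maximum of affine functions gives a polyhedron. An input sequence applied from time $k$ is \emph{admissible} if $g(x(i))\le b$ for all $i>k$.

\subsection{FCS--MPC for limit cycle tracking}

By \eqref{eq:contr}, each $p$--periodic input $\ou$ generates a unique $p$--periodic solution $\ox$, which lies in $\K$. This limit cycle has \emph{margin} $r>0$ if $g(\ox(k))\le b-r$ for all $k$. Let $Q,R\succ0$ and $P\succeq0$, and define
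\[
\ell_k(x,u)=|x-\ox(k)|_Q^2+|u-\ou(k)|_R^2 .
\]
As in \cite{XDL}, the controller solves, with $x_{0|k}=x(k)$,
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min\ &\sum_{i=0}^{N-1}\ell_{k+i}(x_{i|k},u_{i|k})+|x_{N|k}-\ox(k+N)|_P^2\\
\text{s.t. }&x_{i+1|k}=f(x_{i|k},u_{i|k}),\quad u_{i|k}\in\U,\\
&g(x_{i+1|k})\le b,\qquad i=0,\ldots,N-1,
\end{aligned}
\end{equation}
and applies the first input of any minimizer. The optimal value is denoted by $V_N(x(k),k)$. The choice $P=0$ is allowed.

\subsection{Problem formulation}

An input applied from time $k$ \emph{locks in $t$ steps} if $u(i)=\ou(i)$ for all $i\ge k+t$. Let $\tau_b(x,k)$ be the least $t$ for which some admissible input from $x(k)=x$ locks in $t$ steps, and $\infty$ if there is none. Define
\begin{align*}
\D_k&=\{x\in\K:\tau_b(x,k)<\infty\},\\
T(b)&=\sup\{\tau_b(x,k):k\in\mathbb{Z},\ x\in\D_k\},
\end{align*}
with $\sup\emptyset=0$.

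If the cycle has margin $r$ and $\|x(k)-\ox(k)\|\le r$, then $\ou$ is admissible from time $k$. Hence, for such a cycle, $\D_k$ is exactly the set of states in $\K$ from which some admissible input gives $x(i)-\ox(i)\to0$. No controller can have a larger domain of attraction in $\K$.

The first problem is to decide whether \eqref{eq:mpc} attains all of $\D_0$ with a finite horizon. The second is to estimate that horizon.

\section{MAIN RESULTS}

Both problems reduce to bounding $T(b)$. We do this first for one cycle and then uniformly over cycles.

\subsection{Shortening of admissible inputs}

Fix a $p$--periodic input $\ou$. No margin is needed in this subsection or the next. For $x\in\K$ let
\begin{equation}\label{eq:beta}
\beta(x,k)=\inf\ \sup_{i>k}g(x(i)),
\end{equation}
where the infimum is over all inputs from $x(k)=x$ that eventually lock. The function $\beta$ does not depend on $b$. It is $1$--Lipschitz in $x$ and $p$--periodic in $k$. Its values lie in $[\min_\K g,\max_\K g]$, an interval of length at most $\Delta$.

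For $n\ge1$, a piece $x(k),\ldots,x(k+L)$ of a trajectory in $\K$, together with its inputs, is an \emph{$(n,b)$--segment} of length $L$ if
\[
|\beta(x(i),i)-b|\le3\delta_{n-1},\qquad k\le i\le k+L .
\]
The \emph{$n$--label} of a time $i\ge k+n$ consists of the phase $i\bmod p$ and the word $u(i-n),\ldots,u(i-1)$. The segment is \emph{simple} if its $n$--labels are pairwise distinct. Let $L_n(b)$ be the greatest length of a simple $(n,b)$--segment, or $0$ if there is none. Let $E_n$ be the set of $b$ that have an $(n,b)$--segment of length $n^2$.

For each input word, the set of $b$ for which that word produces an $(n,b)$--segment is compact, and the same holds for simple segments. Thus $E_n$ and $\{b:L_n(b)\ge L\}$, $L\ge1$, are compact. All these sets lie in one interval of length $7\Delta$.

\begin{lemma}\label{lem:short}
If $b\notin E_n$, then
\[
T(b)\le n^2+\sum_{j=1}^n\big(L_j(b)+1\big).
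\]
\end{lemma}

\begin{proof}
Let $\theta_j$ be the supremum of $\tau_b(x,k)$ over all $k$ and $x\in\K$ with $\beta(x,k)<b-\delta_j$. If $\beta(x,k)<b-\Delta$ for some $(x,k)$, then $g\le b$ on $\K$. Hence $\theta_0=0$. We claim that
\begin{equation}\label{eq:rec}
\theta_j\le L_j(b)+1+\theta_{j-1},\qquad j\ge1 .
\end{equation}

Let $\beta(x,k)<b-\delta_j$. Choose a locking input with $g(x(i))\le b-\delta_j$ for all $i>k$. Along its trajectory $\beta\le b$. Let $k'\ge k$ be the first time at which either the input has locked or $\beta(x(k'),k')<b-2\delta_{j-1}$. If $k'=k$, then $\tau_b(x,k)\le\theta_{j-1}$. Otherwise $|\beta-b|\le2\delta_{j-1}$ at the times $k,\ldots,k'-1$.

Suppose two times $i<i'$ in $[k+j,k'-1]$ have the same $j$--label. Delete $u(i),\ldots,u(i'-1)$, move the later inputs forward, and decrease $k'$ by $i'-i$. For every $l\ge0$, the new time $i+l$ has the label of the old time $i'+l$. Repeat until no such pair remains.

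Since labels are preserved, each state of the final trajectory is within $\delta_j$ of the corresponding state of the original one and has the same phase. This holds however many deletions were made. The final input is therefore admissible. Its piece on $[k,k'-1]$ is a simple $(j,b)$--segment, so $k'-k\le L_j(b)+1$. At time $k'$, either the input has locked or
\[
\beta<b-2\delta_{j-1}+\delta_j\le b-\delta_{j-1}.
\]
This proves \eqref{eq:rec}.

Now let $x\in\D_k$ and follow an admissible locking input, along which $\beta\le b$. Since $b\notin E_n$, a state with $\beta<b-\delta_n$ is reached within $n^2$ steps. Thus $\tau_b(x,k)\le n^2+\theta_n$.
\end{proof}

\subsection{Constraint bounds with long segments}

On an $(n,b)$--segment, any $j\le n$ consecutive inputs determine $b$ to accuracy $O(\lambda^j)$, up to $p$ alternatives. A finite alphabet cannot carry this much information at too many scales. The next proof makes this precise by adapting the entropy argument used for priority encoding in \cite{PET}.

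We write $H$ for Shannon entropy, with natural logarithms. We use the chain rule and the fact that $H(w_1,\ldots,w_j)/j$ is nonincreasing in $j$ for a stationary process \cite[Ch.~2 and 4]{CT}.

\begin{lemma}\label{lem:ent}
For every $\varepsilon\in(0,1)$ there is an integer $m\ge1$, depending only on $\varepsilon,\lambda,\Delta,p$, with the following property. Let $n\ge1$, $L\ge n^2$, $s\ge0$ and $\alpha\in(\varepsilon,1]$. Let $\nu$ be a Borel probability measure on $\R$ with
\begin{equation}\label{eq:frost}
\nu(I)\le\big(\Leb(I)/\lambda^s\big)^\alpha\quad\text{for all intervals }I,
\end{equation}
and put
\[
\Phi=an\Big[d-(\alpha-\varepsilon)\ln_+\frac{n}{s+2m}\Big].
\]
If $\nu$--almost every $b$ has an $(n,b)$--segment of length $L$, then $\Phi\ge0$. If these segments can be chosen simple, then also $\Phi\ge\ln\big(L/(p+n)\big)$.
\end{lemma}

\begin{proof}
Draw $b$ from $\nu$. Take the first word, in a fixed order on $\U^L$, that produces a segment of the required kind. This choice is measurable. Repeat the word periodically and read it from an independent, uniformly distributed position. Given $b$, the resulting process is stationary. Let $W_j$ denote its first $j$ letters.

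If the segment is simple, a word of length $n$ occurs at no more than $p$ positions inside it, and at fewer than $n$ positions that wrap around its end. In that case $H(W_n|b)\ge\ln(L/(p+n))$. Both claims therefore follow from
\begin{equation}\label{eq:goal}
H(W_n|b)\le\Phi .
\end{equation}

Put $[b]_j=\lfloor b/\lambda^j\rfloor$ for $1\le j\le n$. This variable takes at most $7\Delta\lambda^{-j}+2$ values. Let $y(W_j)$ be the state obtained by applying $W_j$ to a fixed point of $\K$. If the window $W_j$ does not wrap around, then $b$ is within $\delta_j+3\delta_{n-1}\le4\delta_{j-1}$ of one of the $p$ numbers $\beta(y(W_j),k)$. This leaves at most $p(8\Delta/\lambda+2)$ values for $[b]_j$. Wrapping has probability at most $j/L\le1/j$. Conditioning on whether it occurs gives
\begin{equation}\label{eq:fano}
\begin{split}
H([b]_j|W_j)\le{}&\ln2+\ln\big(p(8\Delta/\lambda+2)\big)\\
&+\tfrac1j\ln(7\Delta\lambda^{-j}+2)\le C_0,
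\end{split}
\end{equation}
where $C_0$ depends only on $\lambda,\Delta,p$. Choose $m\ge C_0/(\varepsilon a)$.

If $n\le s+2m$, then $\Phi=n\ln|\U|$ and \eqref{eq:goal} is immediate. Otherwise set
\[
M=\lfloor(n-s)/m\rfloor,\qquad n_l=n-(M-l)m .
\]
Then $n_l\ge s+lm$, $n_1<s+2m$ and $n_M=n$. Let $Y_l=([b]_{n_1},\ldots,[b]_{n_l})$, with $Y_0$ constant. Put $h_0=\ln|\U|=ad$ and $h_l=H(W_{n_l}|Y_l)/n_l$ for $1\le l\le M$. The chain rule gives
\begin{align*}
H(W_{n_l}|Y_l)={}&H(W_{n_l}|Y_{l-1})-H(Y_l)+H(Y_{l-1})\\
&+H(Y_l|W_{n_l},Y_{l-1}).
\end{align*}
The first term on the right is at most $n_lh_{l-1}$, since the process is stationary given $Y_{l-1}$. The last is at most $C_0$ by \eqref{eq:fano}. Dividing by $n_l$ and summing yields
\[
h_M\le ad-\sum_{l=1}^M\frac{H(Y_l)-H(Y_{l-1})}{n_l}+\varepsilon a\sum_{l=1}^M\frac m{n_l}.
\]
By \eqref{eq:frost}, $H(Y_l)\ge\alpha a(n_l-s)\ge\alpha alm$. Each $H(Y_l)$, $l\ge1$, has a positive total coefficient in the first sum, because $n_l$ increases. That sum is thus at least $\alpha a\sum_l m/n_l$. Finally,
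\[
\sum_{l=1}^M\frac m{n_l}\ge\int_{n_1}^{n+m}\frac{dt}t\ge\ln\frac n{s+2m}.
\]
As $Y_M$ is a function of $b$, we obtain $H(W_n|b)\le nh_M\le\Phi$.
\end{proof}

\begin{proposition}\label{prop:tail}
For every periodic input $\ou$, $T(b)$ is finite outside a compact set of Hausdorff dimension zero. Moreover, for every $\kappa'<\kappa(d)$,
\[
\Leb\{b:T(b)>t\}=O(t^{-\kappa'})\quad\text{as }t\to\infty .
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:short}, $T(b)$ is finite outside the compact set $E=\bigcap_nE_n$. Suppose $E$ has positive Hausdorff dimension. Frostman's lemma \cite[Theorem 8.8]{Mat} then provides a probability measure on $E$ that satisfies \eqref{eq:frost} for some $\alpha\in(0,1]$ and $s\ge0$. Lemma~\ref{lem:ent} with $\varepsilon=\alpha/2$ gives $\ln(n/(s+2m))\le2d/\alpha$ for all $n$, which is impossible.

For the measure estimates, let $S$ be one of the sets $E_n$ or $\{L_n\ge L\}$, and suppose $\Leb(S)>0$. Normalized Lebesgue measure on $S$ satisfies \eqref{eq:frost} with $\alpha=1$ and $\lambda^s=\min\{1,\Leb(S)\}$. Also $\Leb(S)\le\max\{1,7\Delta\}\lambda^s$. Below, $C$ denotes constants independent of $n$, $L$ and $t$.

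For $S=E_n$, Lemma~\ref{lem:ent} with $\varepsilon=1/2$ gives $s+2m\ge ne^{-2d}$. Hence
\begin{equation}\label{eq:En}
\Leb(E_n)\le C\exp(-ane^{-2d}).
\end{equation}
Next, differentiation shows that $\sup_{z>0}z(d-\ln_+z)=1/\kappa(d)$. Consequently
\[
\psi_\varepsilon:=\sup_{z>0}z\big(d-(1-\varepsilon)\ln_+z\big)
=\frac{1-\varepsilon}{\kappa(d/(1-\varepsilon))}
\]
tends to $1/\kappa(d)$ as $\varepsilon\to0$. Fix $\varepsilon$ with $1/\psi_\varepsilon>\kappa'$. For $S=\{L_n\ge L\}$ with $L\ge n^2$, Lemma~\ref{lem:ent} gives $\ln(L/(p+n))\le a(s+2m)\psi_\varepsilon$. Hence
\begin{equation}\label{eq:Ln}
\Leb\{L_n\ge L\}\le C\Big(\frac{p+n}L\Big)^{1/\psi_\varepsilon}.
\end{equation}

For large $t$, take $n=\lceil\kappa(d)e^{2d}(\ln t)/a\rceil$ and $L=\lfloor t/(2n)\rfloor$. Then $L\ge n^2$ and $n^2+nL\le t$. By Lemma~\ref{lem:short}, $T(b)>t$ implies that $b\in E_n$ or that $L_j(b)\ge L$ for some $j\le n$. By \eqref{eq:En} and \eqref{eq:Ln}, these $b$ have measure at most
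\[
Ct^{-\kappa(d)}+Cn\big(n(p+n)/t\big)^{1/\psi_\varepsilon}.
\]
This is $O(t^{-\kappa'})$ because $n=O(\ln t)$.
\end{proof}

\subsection{Independence of the period}

Let $T_r(b)$ be the supremum of $T(b)$ over all limit cycles, of all periods, that have margin $r$ for the bound $b$.

\begin{lemma}\label{lem:unif}
For every $r>0$, both conclusions of Proposition~\ref{prop:tail} hold with $T_r$ in place of $T$.
\end{lemma}

\begin{proof}
Fix $n\ge1$ with $\delta_n\le r$. Call a word in $\U^n$ safe if it maps all of $\K$ into $\{g\le b\}$. Form the directed graph on the safe words with edges $(w_1,\ldots,w_n)\to(w_2,\ldots,w_{n+1})$. If $\ou$ has margin $r$, its words $(\ou(i-n),\ldots,\ou(i-1))$ are safe. They form a periodic walk in one strongly connected component.

Take a shortest closed walk through the vertex occupied at time $0$ and repeat it. This defines an input $\ou'$ of period at most $|\U|^n$. The two walks share a vertex at time $0$, so at every time they lie in the same cyclic class of the component.

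In a finite strongly connected graph, for every sufficiently large $n'$, each vertex is joined by a walk of length exactly $n'$ to each vertex of the cyclic class $n'$ steps ahead. Only finitely many graphs occur here, so $n'$ can be chosen independently of $b$ and $\ou$. An admissible input that has followed one of the two cycles for $n$ steps can therefore be continued through safe words so as to lock to the other in $n'$ more steps.

Thus the two cycles have the same sets $\D_k$, and their values of $T(b)$ differ by at most $n+n'$. It follows that $T_r(b)$ is at most $n+n'$ plus the maximum of $T(b)$ over the finitely many inputs of period at most $|\U|^n$. Proposition~\ref{prop:tail} applies to each of them.
\end{proof}

\subsection{Convergence analysis}

The bound on $T_r$ gives a bound on the value function over the whole maximal domain. The passage from such a bound to stability follows the method of \cite{GMTT,BGW}.

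\begin{theorem}\label{thm:main}
Let system \eqref{eq:sys} satisfy \eqref{eq:contr}. Fix a compact invariant set $\K$, a $1$--Lipschitz function $g$, a margin $r>0$, and weights $Q,R\succ0$, $P\succeq0$. There is a function $N^*:\R\to\{1,2,\ldots,\infty\}$ with the following properties.
\begin{enumerate}
\item[(i)] $N^*(b)$ is finite outside a compact set of Hausdorff dimension zero.
\item[(ii)] For every $\kappa'<\kappa(d)$, with $\kappa(d)$ as in \eqref{eq:kappa},
\[
\Leb\{b:N^*(b)>N\}=O(N^{-\kappa'})\quad\text{as }N\to\infty .
\]
\item[(iii)] Let $N^*(b)\le N<\infty$. For every limit cycle with margin $r$ and every $x(0)\in\D_0$, problem \eqref{eq:mpc} is feasible at all times and $u(k)=\ou(k)$ for all $k\ge N^*(b)$. Moreover,
\[
\|x(k)-\ox(k)\|\le C_b\,\rho_b^k\,\|x(0)-\ox(0)\|,
\]
where $C_b$ and $\rho_b<1$ do not depend on $N$, on $x(0)$ or on the cycle.
\end{enumerate}
\end{theorem}

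\begin{proof}
We prove (iii) with $N^*(b)=\lceil C(T_r(b)+1)\rceil$ for a constant $C$ independent of $b$. Then (i) and (ii) follow from Lemma~\ref{lem:unif}. Assume $T_r(b)<\infty$ and write $e=x-\ox(k)$.

Choose $0<c_1\le c_2$ such that $\ell_k\ge c_1\|e\|^2$ and such that applying $\ou$ over any horizon costs at most $c_2\|e\|^2$, terminal cost included. This is possible by \eqref{eq:contr}. Let $\ell_{\max}$ bound the stage cost on $\K\times\U$. These constants can be chosen independently of $b$ and of the cycle. For every horizon,
\begin{align}
V_N(x,k)&\le c_2\|e\|^2 &&\text{if }\|e\|\le r,\label{eq:loc}\\
V_N(x,k)&\le\overline V:=T_r(b)\ell_{\max}+c_2\Delta^2&&\text{if }x\in\D_k.\label{eq:glob}
\end{align}
Put $N_1=\lceil\overline V/(c_1r^2)\rceil$ and $N_2=\lceil2c_2^2/c_1^2\rceil$, and let $N>N_1+N_2$.

\emph{Feasibility and decrease.} Let $x(k)\in\D_k$, and let $e_0,\ldots,e_N$ be the errors of an optimal prediction. By \eqref{eq:glob}, there is a first index $i\le N_1$ with $\|e_i\|\le r$. It satisfies $\|e_i\|\le\min\{r,\|e_0\|\}$. The tail of the prediction from $i$ is optimal, so it costs at most $c_2\|e_i\|^2$ by \eqref{eq:loc}. Hence some $j\in\{i+1,\ldots,i+N_2\}$ satisfies
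\[
c_2\|e_j\|^2\le\frac{c_2^2}{c_1N_2}\|e_i\|^2\le\frac{c_1}2\min\{r,\|e_0\|\}^2 .
\]
In particular $\|e_j\|\le r$. The inputs $u_{1|k},\ldots,u_{j-1|k}$ followed by $\ou$ are therefore admissible from $x(k+1)$, and $x(k+1)\in\D_{k+1}$. Using them as a candidate at time $k+1$, and writing $V(k)=V_N(x(k),k)$, we get
\begin{equation}\label{eq:dec}
\begin{split}
V(k+1)&\le V(k)-\ell_k(x(k),u(k))+c_2\|e_j\|^2\\
&\le V(k)-\tfrac{c_1}2\|e_0\|^2 .
\end{split}
\end{equation}

\emph{Exponential bound.} With $c_3=\max\{c_2,\overline V/r^2\}$, we have $c_1\|e\|^2\le V_N\le c_3\|e\|^2$ on $\D_k$. Then \eqref{eq:dec} gives the stated bound with $C_b^2=c_3/c_1$ and $\rho_b^2=1-c_1/(2c_3)$.

\emph{Locking time.} By \eqref{eq:glob} and \eqref{eq:dec}, the closed--loop error is at most $r$ at some time $k\le2N_1$. From then on $V(k)\le c_2r^2$. Together with \eqref{eq:loc}, this gives $V(k)\le c_2\|x(k)-\ox(k)\|^2$ whether or not the error exceeds $r$. Hence $V(k+1)\le(1-c_1/(2c_2))V(k)$ at all later steps. After $N_3$ such steps, with $N_3$ independent of $b$ and of the cycle,
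\[
V(k)<\min\{|u-u'|_R^2:u,u'\in\U,\ u\ne u'\}.
\]
This forces $u(k)=\ou(k)$ from then on. Finally, $2N_1+N_2+N_3+1\le C(T_r(b)+1)$ for a suitable $C$.
\end{proof}

We note three consequences. First, take a countable union over margins $r\to0$ and growing balls $\K$. Outside one set of bounds of dimension zero, every cycle in $\{g<b\}$ and every bounded set of initial states then admit a finite horizon as in (iii).

Second, let $0<\kappa'<\kappa(d)$. By (ii), any bound $b$ can be tightened by at most $\varepsilon$ so that a horizon of order $\varepsilon^{-1/\kappa'}$, as $\varepsilon\to0$, attains the maximal domain of the tightened problem.

Third, the terminal sets of \cite{XL} contain balls of some radius $\delta_j$ about the cycle. Every state in $\D_0$ reaches these balls admissibly in $T(b)+j$ steps. For contracting systems and bounds with $T(b)<\infty$, the scheme of \cite{XL} therefore also covers $\D_0$ with a finite horizon.

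Theorem~\ref{thm:main} does not replace the short--horizon guarantees of \cite{XDL,XL}, and \cite{XL} also allows modes that do not contract.

\section{APPLICATION TO CONSTRAINED LINEAR SYSTEMS}\label{sec:app}

Theorem~\ref{thm:main} applies to Schur stable converter models, such as the amplifier in \cite{XDL}, with current and voltage limits scaled by a common factor $b$. For lightly damped circuits $d$ is large, so the rate in (ii) is not a practical tuning rule. The following two constructions use Schur stable linear systems with binary inputs and show the limits of the theorem.

\subsection{An exceptional bound}

Let $A=\operatorname{diag}(1/2,1/4)$, $B=(2,3)^\top$, $\U=\{0,1\}$ and $\K=[-8,8]^2$, with the $1$--norm. Take $g(x)=x_2-x_1$ and $b=1$. The cycle $\ou\equiv1$, $\ox\equiv(4,4)$ has margin $1$. The input $1$ respects the constraint exactly when $x_2\le2x_1$. Given $N$, put $\zeta=2^{-N}$ and $x(0)=(2\zeta-4,-8)$. Both first inputs respect the constraint.

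The input $1$ followed by $j$ zeros leads admissibly to $(\zeta2^{-j},4^{-j})$. There the input $1$ is allowed exactly when $j\ge N-1$. It can then be applied forever, since it preserves the set $\{0\le x_2\le2x_1\}$. Thus $x(0)\in\D_0$.

The input $0$ followed by $j$ zeros leads admissibly to $((\zeta-2)2^{-j},-2\cdot4^{-j})$. There the input $1$ is never allowed.

Hence \eqref{eq:mpc} has exactly two feasible sequences at time $0$, namely $(1,0,\ldots,0)$ and $(0,\ldots,0)$. Let $|e|_Q^2=(e_2-e_1)^2+\varepsilon e^\top e$ and $R=\varepsilon$, and fix any $P\succeq0$. As $N\to\infty$, both terminal states tend to $0$. The first cost minus the second tends to
\[
\sum_{j\ge0}\big[16^{-j}-4(2^{-j}-4^{-j})^2\big]+O(\varepsilon)=\frac{64}{105}+O(\varepsilon).
\]
For small $\varepsilon$ and every large $N$, the controller thus applies $0$ forever. It remains feasible, but $x(k)\to0\ne\ox$.

The exceptional set in Theorem~\ref{thm:main} is therefore needed. Since $P$ is arbitrary, the example also shows that the additional admissibility assumption in the proof of \cite[Theorem III.1]{XDL} cannot be omitted.

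\subsection{Optimality of the exponent}

\begin{theorem}\label{thm:sharp}
Let $d>0$ and $\kappa'>\kappa(d)$. There exist a system $x(k+1)=\lambda x(k)+u(k)$, $\U=\{0,1\}^{n_u}$, with this value of $d$, a compact invariant set $\K$, a $1$--Lipschitz function $g$ and $r>0$ with the following property. Let $Q=R=I$ and $P=cI$ with any $c\ge0$. For infinitely many $N$, there is an interval of bounds $b$, of length at least $N^{-\kappa'}$, on which the cycle $\ou\equiv0$ has margin $r$ and the controller \eqref{eq:mpc} loses feasibility from some $x(0)\in\D_0$.
\end{theorem}

\begin{proof}
We construct long corridors whose input words encode $b$. Each corridor has a cheaper twin with a dead end.

\emph{Parameters.} For integers $M,n_u\ge1$ put $\lambda=2^{-n_u/d}$, $t=\max\{1,e^{d-1}\}$, $\xi=t^{1/M}$ and
\[
q=\lfloor\lambda^{1-\xi}\rfloor+1,\qquad
q_*=\Big\lfloor\frac{2^{n_u-1}-1}{2(q+1)^M}\Big\rfloor .
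\]
As $M\to\infty$, $t(d-M(\xi-1))\to t(d-\ln t)=1/\kappa(d)$. For fixed large $M$, $(\ln q_*)/a\to d-M(\xi-1)$ as $n_u\to\infty$. We can thus fix $M$ and $n_u$ such that $\lambda<1/2$ and
\begin{equation}\label{eq:choice}
\kappa't\ln q_*>a .
\end{equation}
Use the maximum norm and $\K=[0,1/(1-\lambda)]^{n_u}$. Put $\gamma=(1-2\lambda)/(1-\lambda)$ and $r=\gamma\lambda/(M+2)$. States obtained from $\K$ by different words of length $j$ are at least $\gamma\lambda^{j-1}$ apart, as one sees from the last letter in which the words differ.

\emph{Words.} A \emph{message} consists of a sufficiently large even integer $s$ and integers $z_1,\ldots,z_M$ with $0\le z_l<\lambda^{n_{l-1}-n_l}$, where $n_l=\lceil s\xi^l\rceil$ for $0\le l\le M$. Its level and width are
\[
v=\lambda^s+\sum_{l=1}^Mz_l\lambda^{n_l},\qquad \omega=\lambda^{n_M}.
\]
We have $v+\omega\le(M+2)\lambda^s\le1$. For fixed $s$, greedy expansion shows that the intervals $[v,v+\omega)$ cover $[\lambda^s,2\lambda^s)$.

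To each message assign the following sequences, all of length $q_*^{n_M}+n_M-1$.
\begin{itemize}
\item A binary sequence of period $s/2$ with a single $1$ in each period.
\item For each $l=1,\ldots,M$, a sequence of period $n_{l-1}$ that repeats a separator followed by $z_l$ written with $n_{l-1}-1$ digits in base $q$. These digits suffice for large $s$, since $q>\lambda^{1-\xi}$.
\item A de Bruijn sequence on $q_*$ symbols \cite{dB}, in which all windows of length $n_M$ are distinct.
\end{itemize}
By the choice of $q_*$, one fixed injection encodes the tuple of symbols at each position as a nonzero vector in the last $n_u-1$ input coordinates. This defines two words $w^0$ and $w^1$. In $w^0$ the first coordinate is always $0$. In $w^1$ it is $0$ for the first $n_M$ letters and $1$ afterwards.

A \emph{node} is the state reached from $0$ by a prefix of $w^0$ or $w^1$ of length at least $n_M$. The common prefix of length $n_M$ gives the \emph{root}. Nodes inherit the level and width of their message. For nodes $y,y'$ that differ in message or prefix, we claim that
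\begin{equation}\label{eq:sep}
\lambda\|y-y'\|\ge r\big(|v(y)-v(y')|+\omega(y)\big).
\end{equation}
If the messages have $s\ne s'$, let $j=\min\{s,s'\}$. If they have the same $s$ and first differ in $z_l$, let $j=n_{l-1}$. If they are equal, let $j=n_M$. In each case the last $j$ letters of the two prefixes differ, so $\|y-y'\|\ge\gamma\lambda^j$. In each case also $|v(y)-v(y')|+\omega(y)\le(M+2)\lambda^j$. This proves \eqref{eq:sep}.

\emph{Constraint.} A \emph{move} is a pair $(y,u)$ of a node and the next letter of a word $w^0$ or $w^1$ to which it belongs. At the last node of $w^1$ we add the move with $u=0$. The last node of $w^0$ has no move. Define the $1$--Lipschitz function $g=\min\{g_1,g_2\}$ by
\begin{align*}
g_1(x)&=\operatorname{dist}(x,\lambda^2\K)-r,\\
g_2(x)&=\inf_{\text{moves }(y,u)}\big[rv(y)+\|x-f(y,u)\|\big].
\end{align*}
For $b\ge0$, the zero cycle has margin $r$.

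Fix a message, one of its nodes $y$, and $b\in[rv,r(v+\omega))$. We claim that $g(f(y,u))\le b$ if and only if $(y,u)$ is a move. Sufficiency is clear. For necessity, note that the last letter leading to $y$ is nonzero, while $\lambda^2\K$ is the image of $\K$ under two zero inputs. Hence $g_1(f(y,u))\ge\gamma\lambda-r>b$. So some move $(y',u')$ satisfies
\[
\|f(y,u)-f(y',u')\|<r\big(v(y)+\omega(y)-v(y')\big).
\]
The right side is less than $\gamma$, so $u=u'$. The left side then equals $\lambda\|y-y'\|$, and \eqref{eq:sep} forces $y=y'$.

\emph{Closed loop.} Start at the root. The rest of $w^1$ followed by zeros is admissible, because the first zero is a move and the later states lie in $\lambda^2\K$. Thus the root belongs to $\D_0$.

For $N=q_*^{n_M}-1$, the only feasible sequences are the remaining parts of $w^0$ and $w^1$. They differ only in the first coordinate, where $w^0$ has zero cost and $w^1$ has positive cost. The controller chooses $w^0$. Only $N-1$ admissible steps then remain, so \eqref{eq:mpc} is infeasible at time $1$.

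This applies to every $b\in[r\lambda^s,2r\lambda^s)$. Since $n_M\ge st$, \eqref{eq:choice} gives $r\lambda^s\ge N^{-\kappa'}$ for all large $s$.
\end{proof}

\section{CONCLUSIONS}

For contracting systems with a finite control set and bounded initial states, limit cycle tracking MPC needs no terminal ingredients to attain the maximal domain of attraction. It suffices that the cycle has a positive margin, the horizon is long enough, and the constraint bound avoids a set of dimension zero. The horizon does not depend on the period of the cycle. Its distribution over constraint bounds has tail at most $N^{-\kappa(d)+o(1)}$, and this exponent is optimal for Lipschitz constraints. The matching construction uses nonconvex constraints, and we do not know the optimal rate for linear systems with polyhedral constraints.

\end{document}
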